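# Free infinite divisibility for weighted transforms of free regular distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the reweightings and changes of variable which send free regular distributions to freely infinitely divisible (FID) distributions. Let $\sigma>0$ be continuous and let $f$ be of class $C^1$ with $f'>0$ on $(0,\infty)$. We prove that the image under $f$ of the normalized measure $\sigma\mu$ is FID, for every free regular $\mu$ on $(0,\infty)$ with $\int\sigma\,d\mu<\infty$, if and only if both $x$ and $f(x)$ are operator monotone functions of $xf'(x)/\sigma(x)\in(0,\infty)$. It is enough to test shifted free Poisson laws. We also determine which of these transforms preserve univalence of the inverse Cauchy transform. In particular, (i) the exponential weights $e^{-\theta x}$, $\theta>0$, preserve free regularity, (ii) for continuous $V$, the weights $e^{-\theta V}$ do so for all $\theta>0$ exactly when $V$ is operator monotone, and (iii) the generalized power distributions of Morishita and Ueda stay FID, in their range of exponents, when the free Poisson term is replaced by any free regular law on $(0,\infty)$ for which the weight is integrable.

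## 1 Introduction

In classical probability theory, infinite divisibility is often proved by means of operations which preserve it. The simplest one is the Esscher transform: if $\mu$ is infinitely divisible on $[0,\infty)$ and $\theta>0$, then so is the normalization of $e^{-\theta x}\mu(dx)$. More operations are available in subclasses. Hyperbolically completely monotone densities are stable under pointwise multiplication and under $X\mapsto X^r$, $|r|\ge1$ (see [B92]). Generalized gamma convolutions are stable under independent products (see [B15]), and proofs of Bondesson's conjecture on their powers were recently proposed in [Sj26, WY26].

In free probability theory, the counterpart of the infinitely divisible laws on $[0,\infty)$ is the class FR of free regular distributions (see [PS12, AHS13]). It is closed under free additive and multiplicative convolution. Its behavior under reweighting and functional calculus is harder to see, because neither operation acts simply on the $R$-transform. Arizmendi, Hasebe and Sakuma [AHS13] showed that squares of symmetric FID variables are free regular, while Eisenbaum [E12] showed that the square of a non-centered semicircular variable is not FID. Hasebe [Has16] treated powers of free Poisson variables and of several other explicit families, using the class UI of [AH13]. Morishita and Ueda [MU18] combined the two operations. They multiplied a free Poisson density by $\sum_k\alpha_kx^{-l_k}$, which gives their GPFP distributions, and proved that the powers $r\ge1$ are in UI when $0\le l_1<\dots<l_N\le l_1+1$. They also found, by Hankel determinants, other weights which destroy free infinite divisibility.

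In this paper we find the exact condition behind these positive and negative results. By a *pair* $(f,\sigma)$ we mean a real $C^1$ function $f$ with $f'>0$ and a continuous function $\sigma>0$, both on $(0,\infty)$. Let $\mathrm{FR}_\sigma$ be the set of $\mu\in\mathrm{FR}$ with $\mu(\{0\})=0$ and $Z:=\int\sigma\,d\mu<\infty$. We define the *weighted transform* $T\mu$ and the function $\tau$ by
$$
\int h\,d(T\mu)=\frac1Z\int h(f(x))\,\sigma(x)\,\mu(dx),\qquad \tau(x):=\frac{xf'(x)}{\sigma(x)} .
$$
We call the pair *admissible* if $\tau$ is an increasing bijection of $(0,\infty)$ and both
$$
\gamma:=\tau^{-1},\qquad \psi:=f\circ\tau^{-1}
$$
are operator monotone on $(0,\infty)$.

**Theorem 1.1.** For a pair $(f,\sigma)$, the following conditions are equivalent.

- (a) $T\mu$ is FID for every $\mu\in\mathrm{FR}_\sigma$.
- (b) $T\mu$ is FID whenever $\mu$ has a density proportional to $\frac{\sqrt{(b-x)(x-a)}}{x-c}1_{(a,b)}(x)$ with $0<c<a<b$.
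- (c) The pair is admissible.

If they hold and $f\ge0$, then $T$ maps $\mathrm{FR}_\sigma$ into FR. Moreover, $T$ maps $\mathrm{FR}_\sigma\cap\mathrm{UI}$ into UI if and only if the pair is admissible and $\psi$ is univalent on the upper half plane.

The admissible pairs can be listed. One takes any operator monotone bijection $\gamma$ of $(0,\infty)$ and any nonconstant operator monotone $\psi$, and sets
$$
f(\gamma(t))=\psi(t),\qquad \sigma(\gamma(t))=\frac{\gamma(t)\psi'(t)}{t\gamma'(t)}. \tag{1.1}
$$
Maps with $f'<0$ are covered by passing to $-f$. We do not classify non-monotone maps or weights with zeros.

For $f(x)=x$, the theorem says that a weight preserves free regularity exactly when $x/\sigma(x)$ has an operator monotone inverse. Hence the classical Esscher transform preserves *free* regularity. We also obtain a characterization of operator monotone functions in terms of free infinite divisibility (Corollary 5.6). For $\sigma=1$, the theorem describes the increasing $C^1$ diffeomorphisms which operate on FR. Among them are the powers $x^r$, $r\ge1$, about which [MU18] asks.

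Two of our tools come from earlier work. Continuing the Cauchy transform through the support and counting preimages is the method of [BBLS11, Has14, Has16, MU18]. There it is applied to explicit densities. For a general free regular law the continuation is multivalued, so we work on a Riemann surface. Hankel determinants of free cumulants are used for single laws in [Has14, MU18]. We use all of them at once, along free Poisson laws which shrink to a point.

The paper has five sections. Section 2 collects the analytic tools, and Section 3 gives a criterion for free infinite divisibility. In Section 4 we prove that admissibility is sufficient and give examples. In Section 5 we prove that it is necessary.

## 2 Preliminaries

### 2.1 Notations

- $\mathbb C^+$ and $\mathbb C^-$ are the open upper and lower half planes, $\mathbb R_+:=(0,\infty)$ and $\mathbb S:=\mathbb C\setminus(-\infty,0]$.
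- The argument on $\mathbb S$ takes values in $(-\pi,\pi)$.
- $\mu\propto m$ means that $\mu$ is the measure $m$ normalized to mass one.
- For $c<a<b$, the law $\pi_{c,a,b}\propto\frac{\sqrt{(b-x)(x-a)}}{x-c}1_{(a,b)}(x)\,dx$ is a free Poisson law of rate greater than one, shifted by $c$.

### 2.2 Analytic tools in free probability theory

The symbol $G_\mu(z)$ always denotes the integral $\int(z-x)^{-1}\mu(dx)$, $z\notin\operatorname{supp}\mu$. Let $K_\mu$ be its right inverse, defined in a truncated cone at $0$ in $\mathbb C^-$, and let $R_\mu(w):=K_\mu(w)-1/w$. By [BV93, Theorem 5.10], $\mu$ is FID if and only if $R_\mu$ extends to an analytic map $\mathbb C^-\to\mathbb C^-\cup\mathbb R$. An FID law is in UI if $K_\mu$ is univalent on $\mathbb C^-$. It is in FR if
$$
R_\mu(w)=c+\int_{\mathbb R_+}\frac{m(ds)}{s-w},\qquad c\ge0,\quad \int\frac{m(ds)}{1+s}<\infty. \tag{2.1}
$$
Here $m$ is the image of the free Lévy measure under $x\mapsto1/x$. For $c\ge0$ we have $\pi_{c,a,b}\in\mathrm{FR}\cap\mathrm{UI}$.

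The classes FID, FR and UI are weakly closed. For FID laws, $\mu_n\to\mu$ weakly if and only if $K_{\mu_n}\to K_\mu$ locally uniformly on $\mathbb C^-$ (see [BT02, AHS13, AH13]).

The next two lemmas are essentially known (see [BB05]). We include their short proofs.

**Lemma 2.1.** A probability measure $\mu$ is FID if and only if there is an analytic function $K$ on $\mathbb C^-$ such that
$$
K(w)=z\iff G_\mu(z)=w\qquad(z\in\mathbb C^+,\ w\in\mathbb C^-).
$$
In this case $K=K_\mu$. If moreover $w_0\in\mathbb C^-$ and $x:=K(w_0)$ is real, then $K'(w_0)\neq0$, and the local inverse of $K$ continues $G_\mu|_{\mathbb C^+}$ to a neighborhood of $x$. In particular, $x$ determines $w_0$.

*Proof.* Let $\mu$ be FID. Then $K_\mu(G_\mu(z))=z$ on $\mathbb C^+$ by the identity theorem. The solutions of $K_\mu(w)=z$ correspond, through $u=1/w$, to the fixed points of the self-map $u\mapsto z-R_\mu(1/u)$ of $\mathbb C^+$. This map is not the identity, so it has at most one fixed point.

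Conversely, suppose that $K$ exists. It extends $K_\mu$, and we need $\operatorname{Im}K(w)\le\operatorname{Im}(1/w)$. This is trivial if $K(w)\notin\mathbb C^+$. Otherwise it is the standard inequality $\operatorname{Im}z\le\operatorname{Im}(1/G_\mu(z))$.

Finally, if $K'(w_0)=0$, then the points of $\mathbb C^+$ near $x$ have two preimages, which is impossible. $\square$

**Lemma 2.2.** If an FID law has a continuous positive density on an open interval, then the density is real analytic there.

*Proof.* Write $G=G_\mu$ and let $x$ be in the interval. As $z\to x$ in $\mathbb C^+$, $\operatorname{Im}G(z)$ has a finite negative limit. If $G$ has a finite cluster value $w_0$ at $x$, then $w_0\in\mathbb C^-$ and $K_\mu(w_0)=x$, and Lemma 2.1 applies. Otherwise, by connectedness, $\operatorname{Re}G(z)$ tends either to $+\infty$ or to $-\infty$. We exclude this.

Put $\phi(u):=R_\mu(1/u)$. For $u=1/G(z)$ we have $\phi(u)=z-u$, so $|\operatorname{Im}\phi(u)|\le\operatorname{Im}u$. For two such points $u=1/G(z)$ and $u'=1/G(z')$, the Cauchy–Schwarz inequality in the Nevanlinna representation of $\phi$ gives $|\phi(u)-\phi(u')|\le|u-u'|$. Letting $z'\to x$, we obtain $|(z-x)G(z)-1|\le1$, and hence $\operatorname{Re}((z-x)G(z))\ge0$. On the rays $z=x+\varepsilon(\pm1+i)$ this reads $\pm\operatorname{Re}G\ge\operatorname{Im}G$, which rules out both infinite limits. $\square$

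### 2.3 Operator monotone functions

We use the following facts (see [SSV12, Chapters 6, 7 and 12]).

**(M1)** By Loewner's theorem, a real function $h$ on $\mathbb R_+$ is operator monotone if and only if it extends analytically to $\mathbb S$ with $\operatorname{Im}h\ge0$ on $\mathbb C^+$. Such an $h$ is concave. If it is not constant, then $h'>0$ on $\mathbb R_+$ and $h(\mathbb C^\pm)\subset\mathbb C^\pm$. A pointwise limit of operator monotone functions is operator monotone, and the convergence is locally uniform on $\mathbb S$.

**(M2)** The class $\mathcal P$ of positive operator monotone functions consists of the nonzero functions
$$
h(t)=\alpha_0+\alpha t+\int_{\mathbb R_+}\frac{t}{t+s}\,m(ds),\qquad\alpha_0,\alpha\ge0 .
$$
If $h\in\mathcal P$, then $t/h(t)\in\mathcal P$, and $\arg h(t)$ lies between $0$ and $\arg t$. The reciprocals of the members of $\mathcal P$, together with $0$, are the *Stieltjes functions* $c+\int_{[0,\infty)}(t+s)^{-1}m(ds)$, $c\geq 0$. If $h$ is operator monotone and not constant, then $(t-1)/(h(t)-h(1))\in\mathcal P$.

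**(M3)** For each $\delta>0$ there is $C$ such that
$$
C^{-1}h(|t|)\le|h(t)|\le C\,h(|t|),\qquad|\arg t|\le\pi-\delta,
$$
for all $h\in\mathcal P$, and hence for all Stieltjes functions. Indeed, the functions $h(r\,\cdot)/h(r)$, with $h\in\mathcal P$ and $r>0$, form a compact family of zero-free functions on $\mathbb S$.

**(M4)** If $V$ is operator monotone on $\mathbb R_+$, then $xe^{V(x)}$ is an increasing bijection of $\mathbb R_+$ with operator monotone inverse. This is a case of Uchiyama's product theorem [U08].

## 3 FID property

The following theorem transfers free infinite divisibility from one law to another when their Cauchy transforms are linearly related.

**Theorem 3.1.** Let $\mu$ be FID, and let $\gamma,\psi$ be nonconstant operator monotone functions on $\mathbb R_+$. Let $\nu$ be a probability measure with compact support in $\psi(\mathbb R_+)$. Let $p,q$ be analytic on $\mathbb S$, with $p>0$ and $q$ real on $\mathbb R_+$. Put
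$$
\Sigma:=\{(t,w)\in(\mathbb C^-\cup\mathbb R_+)\times\mathbb C^-:\gamma(t)=K_\mu(w)\},\qquad W(t,w):=p(t)w+q(t),
$$
and assume the following.

- **(A1)** $G_\nu(\psi(t))=p(t)G_\mu(\gamma(t))+q(t)$ for $t\in\mathbb C^+$.
- **(A2)** $\gamma'(t)$ and $K_\mu'(w)$ do not both vanish at any point of $\Sigma$.
- **(A3)** Every sequence in $\Sigma$ along which $W$ converges in $\mathbb C^-$ has a subsequence converging in $\Sigma$.
- **(A4)** There is a nonempty open subset of $\mathbb C^-$ whose points are omitted by $W$ on $\Sigma$ and taken exactly once by $G_\nu$ on $\mathbb C^+$.

Then $\nu$ is FID. Moreover, if $\omega\in\mathbb C^-$ and $K_\nu(\omega)\notin\mathbb C^+$, then there is $(t,w)\in\Sigma$ with $\omega=W(t,w)$ and $K_\nu(\omega)=\psi(t)$.

*Proof.* Let $\mathcal R$ be the disjoint union of $\mathbb C^+$ and $\Sigma$. Extend $W$ to $\mathcal R$ by $W:=G_\nu$ on $\mathbb C^+$. Let $\zeta:\mathcal R\to\mathbb C$ be the identity on $\mathbb C^+$ and $\psi(t)$ on $\Sigma$. Note that $\zeta$ takes values in $\mathbb C^+$ only on the first piece.

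By (A2), the part of $\Sigma$ where $t\in\mathbb C^-$ is a smooth complex curve. Let $(t_0,w_0)\in\Sigma$ with $t_0>0$. By Lemma 2.1, $K_\mu$ has a local inverse $k$ at $w_0$, and $k$ continues $G_\mu$. On a small disc about $t_0$ we use the chart
$$
t\mapsto\psi(t)\in\mathbb C^+\quad(\operatorname{Im}t>0),\qquad t\mapsto(t,k(\gamma(t)))\in\Sigma\quad(\operatorname{Im}t\le0).
$$
In this chart $\zeta=\psi(t)$, and $W=p(t)k(\gamma(t))+q(t)$ by (A1). Two distinct points with the same value of $\zeta$ both lie in the part of $\Sigma$ where $t\in\mathbb C^-$, so $\mathcal R$ is Hausdorff. Thus $\mathcal R$ is a Riemann surface, possibly disconnected, and $\zeta,W$ are analytic on it.

Put $\mathcal R_0:=W^{-1}(\mathbb C^-)$. We claim that $W:\mathcal R_0\to\mathbb C^-$ is proper. By (A3), it suffices to consider $\zeta_n\in\mathbb C^+$ with $G_\nu(\zeta_n)\to\omega\in\mathbb C^-$. A subsequence converges to a point of $\mathbb C^+$ or of $\operatorname{supp}\nu$. In the second case $\zeta_n=\psi(t_n)$ with $t_n\in\mathbb C^+$ and $t_n\to t_0>0$. By (A1),
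$$
G_\mu(\gamma(t_n))\to w_0:=\frac{\omega-q(t_0)}{p(t_0)}\in\mathbb C^- .
$$
Hence $(t_0,w_0)\in\Sigma$, and $\zeta_n$ converges to this point in $\mathcal R$. The claim follows.

Since $\zeta$ is nowhere locally constant, $\mathcal R_0$ has no compact component. By properness, $W$ is therefore nonconstant on each component. So $W:\mathcal R_0\to\mathbb C^-$ is a branched covering of finite degree, and the degree is one by (A4). The function $K:=\zeta\circ W^{-1}$ satisfies the condition of Lemma 2.1 for $\nu$, which proves both assertions. $\square$

## 4 Free infinite divisibility for weighted transforms

**Theorem 4.1.** Let $(f,\sigma)$ be admissible and let $\mu\in\mathrm{FR}_\sigma$. Then:

1. $T\mu$ is FID;
2. if $f\ge0$, then $T\mu\in\mathrm{FR}$;
3. if $\mu\in\mathrm{UI}$ and $\psi$ is univalent on $\mathbb C^+$, then $T\mu\in\mathrm{UI}$.

We start with a dense family of data. We call a triple $(\gamma,\psi,\mu)$ *rational* if
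$$
\gamma(t)=\alpha t+\sum_j\frac{\alpha_jt}{t+s_j},\qquad\psi(t)=\beta_0+\beta t+\sum_j\frac{\beta_jt}{t+s_j}, \tag{4.1}
$$
$$
K_\mu(w)=\frac1w+c+\sum_j\frac{\lambda_j}{v_j-w},\qquad\sum_j\lambda_j>1, \tag{4.2}
$$
and $\gamma$ and $K_\mu$ have no common finite critical value. Here the sums are finite, $\alpha,\beta,s_j,c,\lambda_j,v_j>0$, $\alpha_j,\beta_j\ge0$ and $\beta_0\in\mathbb R$. The pair $(f,\sigma)$ is given by (1.1). For any triple we write $\nu:=T\mu$ and
$$
p(t):=\frac{\gamma(t)}{Zt},\qquad q(t):=G_\nu(\psi(t))-p(t)G_\mu(\gamma(t))\qquad(t\in\mathbb C\setminus\mathbb R). \tag{4.3}
$$

**Lemma 4.2.** For a rational triple, $p$ and $q$ are Stieltjes functions and the assumptions of Theorem 3.1 hold. We also have
$$
\arg t+\arg W(t,w)>-\pi\qquad\text{if }(t,w)\in\Sigma\text{ and }W(t,w)\in\mathbb C^-. \tag{4.4}
$$
If $\beta_0\ge0$, then $\nu\in\mathrm{FR}$.

*Proof.* Write $K=K_\mu$.

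*Step 1: the negative axis.* As $w$ runs from $-\infty$ to $0$, the function
$$
w^2K'(w)=-1+\sum_j\frac{\lambda_jw^2}{(v_j-w)^2}
$$
decreases from $\sum_j\lambda_j-1>0$ to $-1$. Let $w_*<0$ be its zero and let $x_*:=K(w_*)$. Then $K$ increases from $c$ to $x_*$ on $(-\infty,w_*]$, and decreases to $-\infty$ on $[w_*,0)$. It maps the points of $\mathbb C^-$ near $(w_*,0]$ into $\mathbb C^+$. By Lemma 2.1, the compact set $\operatorname{supp}\mu$ lies in $[x_*,\infty)\subset\mathbb R_+$, and $G_\mu(x)>w_*$ for $x<x_*$.

*Step 2: the function $q$.* We have $q=Z^{-1}\int q_x\,\mu(dx)$, where
$$
q_x(t):=\frac{\sigma(x)}{\psi(t)-f(x)}-\frac{\gamma(t)}{t(\gamma(t)-x)} .
$$
This rational function vanishes at $\infty$ and is regular at $0$. Its first term has poles at the solutions of $\psi(s)=f(x)$, with residues $\sigma(x)/\psi'(s)$. Its second term has poles at the solutions of $\gamma(s)=x$, with residues $-x/(s\gamma'(s))$. All these solutions are real, and $\psi'\ge\beta$ and $\gamma'\ge\alpha$ on the real line.

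The only nonnegative solution of either equation is $s=\tau(x)$, and there the two residues cancel by (1.1). All remaining poles are negative and have positive residues. For $x\in\operatorname{supp}\mu$ they stay in a compact subset of $(-\infty,0)$. Hence $q$ is a Stieltjes function which is analytic at $0$ and at $\infty$. The same is true of $p$, and $p(0),p(\infty)>0$. Assumptions (A1) and (A2) now hold by construction.

We draw two consequences. First, on $\Sigma$ we have
$$
tW(t,w)=Z^{-1}wK(w)+tq(t)\in\mathbb C^-, \tag{4.5}
$$
because $wK(w)\in\mathbb C^-$ by (4.2) and $\operatorname{Im}(tq(t))\le0$. This proves (4.4). Second,
$$
p(t)w+q(t)<0\qquad\text{if }w\le w_*,\ t>0\text{ and }\gamma(t)=K(w). \tag{4.6}
$$
Indeed, $x:=K(w)\le x_*$, so $p(t)w+q(t)\le p(t)G_\mu(x)+q(t)=G_\nu(f(x))<0$. When $x=x_*$, the Cauchy transforms are understood as left limits.

*Step 3: assumption (A3).* Let $(t_n,w_n)\in\Sigma$ be such that $W(t_n,w_n)$ tends to $\omega$ inside a sector $-\pi<\arg W\le-\delta$, where $\omega\in\mathbb C^-\cup\{0\}$. By (4.4), $-\pi+\delta\le\arg t_n\le0$. On the closure of this sector in the Riemann sphere, $p$ and $q$ are continuous and $p\neq0$. Thus, along a subsequence,
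$$
t_n\to t\in\mathbb C^-\cup[0,\infty],\qquad w_n\to w=\frac{\omega-q(t)}{p(t)}\in\mathbb C^-\cup\mathbb R,\qquad\gamma(t)=K(w),
$$
where the last equality holds in the sphere. If $w$ is real, then $\gamma(t)\in\mathbb R\cup\{\infty\}$, so $t\in[0,\infty]$ and $\omega$ is real. If $w\in\mathbb C^-$, then $K(w)\neq0,\infty$, so $t\neq0,\infty$ and $(t,w)\in\Sigma$. For $\omega\in\mathbb C^-$ only the second case can occur. This proves (A3).

*Step 4: assumption (A4).* Suppose that $\omega=0$ in Step 3. The case $(t,w)\in\Sigma$ contradicts (4.5). So $t\in[0,\infty]$ and $w=-q(t)/p(t)\le0$. Since $K(w_n)\notin\mathbb C^+$, Step 1 gives $w\le w_*$. Then $K(w)\in(c,x_*]$, so $t\in\mathbb R_+$, and (4.6) is contradicted. Therefore $W$ omits on $\Sigma$ all small $\omega\in\mathbb C^-$ with $\arg\omega<-\pi/2$.

Next suppose that $G_\nu(\zeta_n)\to0$ along a convergent sequence $\zeta_n\in\mathbb C^+$. Its limit lies in the convex hull of $\operatorname{supp}\nu$, so it equals $\psi(t)$ with $t>0$ and $\gamma(t)\ge x_*$. By (A1), the number $w:=-q(t)/p(t)\le0$ is a cluster value of $G_\mu$ at $\gamma(t)$. Hence $K(w)=\gamma(t)\ge x_*$, which forces $w=w_*$. This again contradicts (4.6). So $G_\nu$ takes small values only near $\infty$, where it is univalent, and (A4) follows.

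*Step 5: free regularity.* By Theorem 3.1, $\nu$ is FID. Let $\beta_0\ge0$ and $\omega\in\mathbb C^-$. If $\zeta=K_\nu(\omega)\in\mathbb C^+$, then $\omega\zeta=1+\int y(\zeta-y)^{-1}\nu(dy)\in\mathbb C^-$. Otherwise $\zeta=\psi(t)$ with $\arg t\le\arg\psi(t)\le0$, and $\omega\zeta\in\mathbb C^-$ by (4.4).

Thus both $R_\nu(\omega)$ and $\omega R_\nu(\omega)$ have nonpositive imaginary part on $\mathbb C^-$. By Krein's criterion [KK74], this means that $R_\nu(-\,\cdot)$ is a Stieltjes function. Since $R_\nu$ is analytic at $0$, it has the form (2.1). $\square$

The weight may be unbounded at both ends of $\mathbb R_+$, so the passage to general data needs some care.

**Lemma 4.3.** Let $(f,\sigma)$ be admissible and let $\mu\in\mathrm{FR}_\sigma$. There are rational triples $(\gamma_n,\psi_n,\mu_n)$ such that
$$
\gamma_n\to\gamma,\quad\psi_n\to\psi,\quad\psi_n(0+)\ge\psi(0+),\quad Z_n\to Z,\quad\mu_n\to\mu,\quad\nu_n\to\nu . \tag{4.7}
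$$
The functions converge locally uniformly on $\mathbb S$, and the measures converge weakly.

*Proof.* These modes of convergence are metrizable, so we may approximate in several stages.

(i) Let $\gamma,\psi$ have the form (4.1). Then $f$ and $\sigma$ are continuous on $[0,\infty)$, and $\sigma$ lies between two positive constants. So $Z$ and $\nu$ depend continuously on $\mu$. The laws (4.2) are dense in FR: discretize (2.1), add a term $2/(v-w)$ with $v$ large, and increase $c$ slightly. The last change can also be used to remove common critical values.

(ii) Let $\gamma,\psi$ be analytic at $0$ and let $\mu$ have compact support. The measures in (M2) for $\gamma$ and $\psi-\psi(0)$ vanish near $0$. We discretize them and add $t/n$ to both functions. This gives functions (4.1) which converge locally uniformly in a complex neighborhood of $[0,\infty)$. Since $\gamma'(0)>0$, we get $f_n\to f$ and $\sigma_n\to\sigma$ uniformly on $\operatorname{supp}\mu$.

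(iii) Let $\gamma,\psi$ be general and let $\mu$ have compact support. Put $h(t):=t/\gamma(t)\in\mathcal P$ and
$$
\gamma_\varepsilon(t):=\frac{t}{h(t+\varepsilon)},\qquad\psi_\varepsilon(t):=\psi(t+\varepsilon).
$$
These define admissible pairs as in (ii). Since $t\gamma'/\gamma=1-\gamma h'$, formula (1.1) gives
$$
\sigma(x)=\frac{\psi'(s)}{1-xh'(s)},\qquad\sigma_\varepsilon(x)=\frac{\psi'(u)}{1-xh'(u)},
$$
where $s:=\gamma^{-1}(x)$ and $u:=\varepsilon+\gamma_\varepsilon^{-1}(x)$. We have $u\ge s$, because $\gamma(u)\ge\gamma_\varepsilon(u-\varepsilon)=x$. As $\psi$ and $h$ are concave, it follows that $\sigma_\varepsilon\le\sigma$. Also $u\to s$ as $\varepsilon\to0$. Dominated convergence gives (4.7).

(iv) For general $\mu$ and large $N$, let $\mu_N\propto(1-x/N)_+\mu(dx)$. This law is free regular. Indeed, take $\gamma=\psi=\delta t+Nt/(N+t)$ in (1.1). Then $f(x)=x$, and the weight tends boundedly to $(1-x/N)_+$ as $\delta\to0$. So the claim follows from (i), Lemma 4.2 and the closedness of FR. Now (iii) applies to $\mu_N$, and monotone convergence gives (4.7) as $N\to\infty$. $\square$

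*Proof of Theorem 4.1.* Parts 1 and 2 follow from Lemmas 4.2 and 4.3, since FID and FR are weakly closed.

For part 3, fix $\omega\in\mathbb C^-$ with $\zeta:=K_\nu(\omega)\in\mathbb C^-$. We claim that there are $t,w\in\mathbb C^-$ with
$$
\zeta=\psi(t),\qquad\gamma(t)=K_\mu(w),\qquad\omega=p(t)w+q(t). \tag{4.8}
$$
If $\psi$ and $K_\mu$ are univalent, then by (4.8) the value $\zeta$ determines $t$, then $w$, then $\omega$. Values in $\mathbb C^+\cup\mathbb R$ are taken by $K_\nu$ at most once, by Lemma 2.1. So the claim implies $\nu\in\mathrm{UI}$.

Take the triples of Lemma 4.3. For large $n$, Theorem 3.1 gives a solution $(t_n,w_n)$ of the $n$-th system (4.8), with $\psi_n(t_n)=K_{\nu_n}(\omega)\to\zeta$. Put $\delta:=-\arg\omega$. By (4.4), $|\arg t_n|\le\pi-\delta$. Hence $p_n(t_n)$ and $q_n(t_n)$ lie in the closed sector of arguments $[0,\pi-\delta]$. Since $w_n=(\omega-q_n(t_n))/p_n(t_n)$ belongs to $\mathbb C^-$, we obtain
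$$
-\pi<\arg w_n\le-\delta,\qquad|w_n|\ge|\operatorname{Im}\omega|/|p_n(t_n)| . \tag{4.9}
$$
By (M3) and Vitali's theorem, $R_{\mu_n}\to R_\mu$ locally uniformly off $[0,\infty)$.

Suppose that $t_n\to\infty$ along a subsequence. By (M3), $\gamma_n(t_n)\to\infty$ and $p_n(t_n)$ is bounded. By (4.9) and (M3), $K_{\mu_n}(w_n)$ is then bounded. This contradicts $\gamma_n(t_n)=K_{\mu_n}(w_n)$.

Suppose that $t_n\to0$ along a subsequence. If $\psi(0+)$ is finite, then (M3) for $\psi_n-\psi_n(0)$, together with $\psi_n(0)\ge\psi(0+)$, gives $\operatorname{Im}\psi_n(t_n)\to0$. If $\psi(0+)=-\infty$, then (M3) for $(t-1)/(\psi_n(t)-\psi_n(1))$ gives $\psi_n(t_n)\to\infty$. Both contradict $\psi_n(t_n)\to\zeta\in\mathbb C^-$.

So a subsequence of $t_n$ converges to some $t\in\mathbb S$ with $\psi(t)=\zeta$, and hence $t\in\mathbb C^-$. By (4.3), $w_n\to w:=(\omega-q(t))/p(t)$, and $w\notin[0,\infty)$ by (4.9). Therefore $K_\mu(w)=\gamma(t)$. This number is not real, so $w\in\mathbb C^-$, and (4.8) is proved. $\square$

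**Remark 4.4.** If $f$ and $\sigma$ extend continuously to $[0,\infty)$ with $\sigma(0)>0$, then parts 1 and 2 also hold when $\mu$ has an atom at $0$. To see this, shift the truncation $\mu_N$ of Lemma 4.3 to the right by $\varepsilon$, let $\varepsilon\to0$, and then let $N\to\infty$.

**Corollary 4.5.** Let $V$ be operator monotone on $\mathbb R_+$, let $\mu\in\mathrm{FR}_{e^{-V}}$, and let $\nu\propto e^{-V}\mu$. Then $\nu\in\mathrm{FR}$. If $\mu\in\mathrm{UI}$, then $\nu\in\mathrm{UI}$.

*Proof.* Here $f(x)=x$ and $\tau(x)=xe^{V(x)}$, so the pair is admissible by (M4). The identity $\gamma(t)e^{V(\gamma(t))}=t$ extends to $\mathbb S$ and shows that $\psi=\gamma$ is univalent. $\square$

**Example 4.6.** (1) Taking $V(x)=\theta x$ with $\theta>0$, we see that the normalization of $e^{-\theta x}\mu(dx)$ is free regular for every $\mu\in\mathrm{FR}$. Hence the class of laws which are both free regular and classically infinitely divisible is closed under these tilts. It contains the positive free stable laws by [HSW20], and so it contains all their exponentially tempered versions.

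(2) For $\sigma=1$ and $f(x)=x^r$ with $r\ge1$, we have $\gamma(t)=(t/r)^{1/r}$ and $\psi(t)=t/r$. For $\sigma=1$ and $f(x)=e^x$, we have $\tau(x)=xe^x$ and $\psi(t)=t/\gamma(t)$, and $\psi\log\psi=t$. Both pairs are admissible, with $\psi$ univalent.

(3) Let $\sigma(x)=\sum_k\alpha_kx^{-l_k}$ with $\alpha_k>0$ and $0\le l_1<\dots<l_N\le l_1+1$. Then $x^{l_1}\sigma(x)$ is a Stieltjes function, so $-\log\sigma$ is operator monotone. Let $\mu\in\mathrm{FR}_\sigma$, and let $X$ have law proportional to $\sigma\mu$. By Corollary 4.5 and (2), the law of $X^r$ is free regular for all $r\ge1$, and it is in UI if $\mu$ is. The choice $\mu=\pi_{0,a,b}$ gives [MU18, Theorem 4.1].

## 5 Non free infinite divisibility for non-admissible pairs

**Theorem 5.1.** Let $(f,\sigma)$ be a pair such that $T\pi_{c,a,b}$ is FID for all $0<c<a<b$. Then the pair is admissible. If all these laws are in UI, then $\psi$ is univalent on $\mathbb C^+$.

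Together with Theorem 4.1, this proves Theorem 1.1. Until the end of its proof we assume the hypothesis of Theorem 5.1, and we write
$$
A:=\sigma/f',\qquad B:=f'/\sigma .
$$

**Lemma 5.2.** The functions $f$ and $\sigma$ are real analytic.

*Proof.* Let $g=f^{-1}$. On $(f(a),f(b))$, the density of $T\pi_{c,a,b}$ is a multiple of
$$
A(g)\,\frac{\sqrt{(b-g)(g-a)}}{g-c}.
$$
It is analytic by Lemma 2.2. The quotient of the densities for two values $c_1\neq c_2$ is a multiple of $(g-c_2)/(g-c_1)$, so $g$ is analytic. Since $g'>0$, so is $f$. Then $A$ and $\sigma$ are analytic as well. $\square$

The free cumulants of a compactly supported law $\nu$ are defined by $R_\nu(w)=\sum_{n\ge1}\kappa_nw^{n-1}$. If $\nu$ is FID, then all Hankel matrices $(\kappa_{i+j})_{1\le i,j\le n}$ are positive semidefinite (see [NS06, Theorem 13.16]).

**Lemma 5.3.** Let $0<c<d$. There is a function $P$, analytic on $\mathbb C\setminus\mathbb R$ and near $0$, which is real on the real axis near $0$, maps $\mathbb C^+$ into itself, and satisfies
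$$
f(z)=P\Big(\frac{z-d}{z-c}\,\frac{A(z)}{\sigma(d)}\Big)\qquad\text{for $z$ near $d$}. \tag{5.1}
$$
Under the UI hypothesis, $P$ is univalent on $\mathbb C^+$.

*Proof.* For small $\theta>0$, define $\mu_\theta$ by
$$
K_{\mu_\theta}(w)=\frac1w+c+\frac{d-c}{1-\theta w}.
$$
This is $\pi_{c,a,b}$ with $a,b=d+\theta\mp2\sqrt{\theta(d-c)}$. Put $\nu_\theta:=T\mu_\theta$. The normalizing constant $Z_\theta$ tends to $\sigma(d)$ as $\theta\to0$.

Choose a closed disc $D$ centered at $d$, in a neighborhood of which $f$ is univalent and $A$ is analytic and zero-free. The function $\frac{\sigma(x)}{f(z)-f(x)}-\frac{A(z)}{z-x}$ is analytic on $D\times D$. Let $M$ bound its modulus. For small $\theta$,
$$
Z_\theta\,G_{\nu_\theta}(f(z))=A(z)G_{\mu_\theta}(z)+e_\theta(z),\qquad z\in D\setminus\operatorname{supp}\mu_\theta, \tag{5.2}
$$
where $e_\theta$ is analytic on $D$ and $|e_\theta|\le M$. Put
$$
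k_\theta(u):=K_{\mu_\theta}(u/\theta)=\frac\theta u+c+\frac{d-c}{1-u},\qquad U_\theta(u):=\frac{uA(k_\theta(u))+\theta e_\theta(k_\theta(u))}{Z_\theta}.
$$
Fix $\eta$ small and $L$ large, with $L\min_D|A|>M$. On the annulus $L\theta\le|u|\le2\eta$ we then have $k_\theta(u)\in D$ and $U_\theta(u)\neq0$.

For small $\theta$, the function $K_{\mu_\theta}$ avoids $\operatorname{supp}\mu_\theta$ on $0<|w|\le L$, so $G_{\mu_\theta}(K_{\mu_\theta}(w))=w$ there. By (5.2), $G_{\nu_\theta}(f(k_\theta(u)))=U_\theta(u)/\theta$ on the circle $|u|=L\theta$. The image $\Gamma$ of this circle under $f\circ k_\theta$ winds once clockwise around the interval $\operatorname{supp}\nu_\theta$, outside of which $G_{\nu_\theta}$ has no zeros. Hence
$$
\kappa_n(\nu_\theta)=\frac1{2\pi i}\oint_\Gamma\zeta\,\frac{G_{\nu_\theta}'(\zeta)}{G_{\nu_\theta}(\zeta)^n}\,d\zeta=\frac{\theta^{n-1}}{2\pi i}\oint_{|u|=\eta}f(k_\theta(u))\,\frac{U_\theta'(u)}{U_\theta(u)^n}\,du .
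$$
In the last step we moved the contour across the annulus.

Let $\theta\to0$. Uniformly near $|u|=\eta$, the functions $k_\theta$ and $U_\theta$ converge to
$$
k_0(u)=c+\frac{d-c}{1-u},\qquad U_0(u)=\frac{uA(k_0(u))}{\sigma(d)} .
$$
The only zero of $U_0$ in $|u|\le\eta$ is a simple one at $0$. Therefore $\theta^{1-n}\kappa_n(\nu_\theta)\to c_n$, where the convergent series $P(U)=\sum_{n\ge1}c_nU^{n-1}$ is defined by $f\circ k_0=P\circ U_0$. Since $z=k_0(u)$ means $u=(z-d)/(z-c)$, this is (5.1).

Positivity of the Hankel matrices survives both the scaling and the limit. So $(c_{n+2})_{n\ge0}$ is the moment sequence of a positive measure $m$. This measure has compact support because the series converges, and it is nonzero because $f'(d)\neq0$. Thus
$$
P(U)=c_1+\int\frac{U}{1-sU}\,m(ds),
$$
which gives the required extension.

The function $R_{\nu_\theta}(U/\theta)$ has the same form, with a measure whose moments converge to those of $m$. Hence $K_{\nu_\theta}(U/\theta)\to P(U)$ locally uniformly on $\mathbb C^-$. The last assertion follows from Hurwitz's theorem and reflection. $\square$

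**Lemma 5.4.** The function $B$ is nondecreasing.

*Proof.* Let $S$ denote the Schwarzian derivative. The second Hankel determinant gives
$$
SP(0)=6(c_2c_4-c_3^2)/c_2^2\ge0 .
$$
By (5.1) and the chain rule, $Sf(d)\ge Sh(d)$, where $h(z):=\frac{z-d}{z-c}A(z)$. With $\varepsilon=d-c$ we have $1/h(d+\xi)=(1+\varepsilon/\xi)B(d+\xi)$. Expanding in $\xi$, we find
$$
Sf(d)\ge Sh(d)=-\frac{6B'(d)}{\varepsilon B(d)}-\frac{3B''(d)}{B(d)} .
$$
Letting $\varepsilon\to0$ gives $B'(d)\ge0$. $\square$

By Lemma 5.4, $\tau(x)=xB(x)$ is an increasing bijection of $\mathbb R_+$. For $0<c<d$, the function
$$
H_{c,d}(z):=\frac{z-c}{d-z}\,B(z)
$$
is an analytic diffeomorphism from $(c,d)$ onto $\mathbb R_+$. Put
$$
\chi_{c,d}:=H_{c,d}^{-1},\qquad\Psi_{c,d}:=f\circ\chi_{c,d}.
$$
These functions are real analytic in $(c,d,t)$. By (5.1), $\Psi_{c,d}(t)=P(-1/(\sigma(d)t))$ for large $t$. By the identity theorem, this formula continues $\Psi_{c,d}$ from all of $\mathbb R_+$ into $\mathbb C^+$. Hence $\Psi_{c,d}$ is operator monotone.

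It remains to show that $\chi_{c,d}$ is operator monotone. So far it is not even known to extend to $\mathbb C^+$. We recover it from the dependence of $\Psi_{c,d}$ on the parameters. For this we need a special case of the Bernstein–Siciak theorem on separately analytic functions [Si69].

**Lemma 5.5.** Let $\Psi_s$ be operator monotone on $\mathbb R_+$ for each $s$ in an open interval $I$, and let $\Psi_s(t)$ be real analytic on $I\times\mathbb R_+$. Then $\Psi_s(t)$ extends to a holomorphic function of $(s,t)$ near each point of $I\times\mathbb S$.

*Proof.* Write $t=\big(\frac{1+\xi}{1-\xi}\big)^2$ and $\Psi_s(t)=\sum_na_n(s)\xi^n$ for $|\xi|<1$. Fix $s_0\in I$. By joint analyticity at $(s_0,1)$, the $a_n$ are holomorphic on a small closed disc $\Delta$ about $s_0$, and $|a_n|\le M\rho^{-n}$ there for some $M$ and $\rho\in(0,1)$.

By (M1), the family $\{\Psi_s:s\in\Delta\cap\mathbb R\}$ is locally bounded on $\mathbb S$. So for each $r<1$ we have $|a_n|\le M_rr^{-n}$ on $\Delta\cap\mathbb R$. The two-constants theorem in the two half discs gives
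$$
|a_n(s)|\le(M_rr^{-n})^{1-\vartheta(s)}(M\rho^{-n})^{\vartheta(s)},
$$
where $\vartheta(s)$ is the harmonic measure of the semicircle. Since $\vartheta(s)\to0$ as $s\to s_0$, the series converges uniformly for $|\xi|\le r^2$ and $s$ near $s_0$. $\square$

*Proof of Theorem 5.1.* Fix $0<c<d$ and write $\chi=\chi_{c,d}$.

*Step 1: $\chi$ is meromorphic on $\mathbb S$.* Differentiating $\Psi_{c,d}(H_{c,d}(z))=f(z)$ with respect to $c$ gives
$$
\partial_c\Psi_{c,d}(t)=\frac{t\,\Psi_{c,d}'(t)}{\chi(t)-c}>0,\qquad t>0 .
$$
By Lemma 5.5, the left side extends analytically to $\mathbb S$. So $\chi=c+t\Psi_{c,d}'/\partial_c\Psi_{c,d}$ extends meromorphically.

*Step 2: $\chi$ takes no real value on $\mathbb C^+$.* Suppose that $\chi(t_0)=z_0\in\mathbb R$ with $t_0\in\mathbb C^+$. As $\chi$ is an open map, we may assume $z_0\neq c,d$. Put $x:=z_0$ if $z_0\in(c,d)$. Otherwise let $x$ be any point of $(c,d)$. We shrink the interval to $x$ by setting
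$$
c_s:=x+s(c-x),\qquad d_s:=x+s(d-x),\qquad m_s(z):=\frac{z-c_s}{d_s-z}\cdot\frac{d-z}{z-c},
$$
for $s\in I:=(0,1+\delta)$ with $\delta$ small. Write $\Psi_s:=\Psi_{c_s,d_s}$. Since $H_{c_s,d_s}=m_sH_{c,d}$, we have
$$
\Psi_s\big(t\,m_s(\chi(t))\big)=\Psi_1(t) \tag{5.3}
$$
for real $t$ and $s$ near $1$.

Choose a domain $\Omega$ which contains $1$ and $t_0$ and is relatively compact in $\mathbb S\setminus\chi^{-1}(\{c,d,\infty\})$. As $s\to1$, $m_s(\chi(t))\to1$ uniformly on $\Omega$. So for $s$ near $1$ both sides of (5.3) are analytic on $\Omega$, and (5.3) holds at $t_0$:
$$
\Psi_s\big(t_0\,m_s(z_0)\big)=\Psi_1(t_0). \tag{5.4}
$$

If $z_0\in(c,d)$, then $m_s(z_0)=1$. Otherwise $z_0$ lies outside all the intervals $[c_s,d_s]$. In both cases $m_s(z_0)$ is positive and analytic for $s\in I$, and it has a finite positive limit as $s\to0$. By Lemma 5.5, the left side of (5.4) is real analytic on $I$. Hence (5.4) holds for all $s\in I$.

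On $\mathbb R_+$, the values of $\Psi_s$ lie between $f(c_s)$ and $f(d_s)$. By (M1), $\Psi_s$ converges to the constant $f(x)$ locally uniformly on $\mathbb S$ as $s\to0$. Then (5.4) gives $\Psi_1(t_0)=f(x)\in\mathbb R$, which contradicts $\Psi_1(\mathbb C^+)\subset\mathbb C^+$.

*Step 3: conclusion.* A meromorphic function takes real values near each of its poles, so $\chi$ has no pole in $\mathbb C^+$. By Step 2, $\operatorname{Im}\chi$ has a constant sign there, and the sign is positive because $\chi'>0$ on $\mathbb R_+$. Thus $\chi_{c,d}$ is operator monotone.

Now let $c\to0$ and $d\to\infty$. Then $d\cdot H_{c,d}\to\tau$ pointwise on $\mathbb R_+$. As these functions are increasing,
$$
\chi_{c,d}(t/d)\to\gamma(t),\qquad\Psi_{c,d}(t/d)\to\psi(t)\qquad(t>0).
$$
By (M1), $\gamma$ and $\psi$ are operator monotone. Under the UI hypothesis each $\Psi_{c,d}$ is univalent on $\mathbb C^+$ by Lemma 5.3, and so is $\psi$ by Hurwitz's theorem. $\square$

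**Corollary 5.6.** Let $V$ be a continuous real function on $\mathbb R_+$. The following conditions are equivalent.

1. For every $\theta>0$ and every $\mu\in\mathrm{FR}_{e^{-\theta V}}$, the normalization of $e^{-\theta V}\mu$ is FID.
2. $V$ is operator monotone.

*Proof.* Corollary 4.5 shows that 2 implies 1. Assume 1. By Theorem 5.1, the inverse $\gamma_\theta$ of $xe^{\theta V(x)}$ belongs to $\mathcal P$. By (M2), the function
$$
V(\gamma_\theta(t))=\theta^{-1}\log\big(t/\gamma_\theta(t)\big)
$$
is operator monotone. As $\theta\to0$ we have $\gamma_\theta(t)\to t$, so $V$ is operator monotone by (M1). $\square$

We finish with some sharp thresholds.

**Example 5.7.** (1) Let $\sigma(x)=x^{-l}$ and $f(x)=x^r/r$, with $f=\log$ when $r=0$. Then $\tau(x)=x^{r+l}$. So $T$ maps $\mathrm{FR}_\sigma$ into FID if and only if $r+l\ge\max\{1,|r|\}$.

(2) Let $\tau(x)=\alpha x^3+\beta x^2+x$ with $\alpha>0$ and $\beta\ge0$. We claim that $\tau^{-1}$ is operator monotone if and only if $\beta^2\ge3\alpha$.

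If $\beta^2<3\alpha$, then $\tau^{-1}$ is real analytic on all of $\mathbb R$. If it were operator monotone on $\mathbb R_+$, its Nevanlinna measure would vanish and it would be affine, which is false.

If $\beta^2\ge3\alpha$, let $x_0$ be the larger zero of $\tau'$. Since $\operatorname{Im}\tau(x+iy)=y(\tau'(x)-\alpha y^2)$, the polynomial $\tau$ maps
$$
E:=\{x+iy:\ x>x_0,\ 0<y<\sqrt{\tau'(x)/\alpha}\}
$$
properly onto $\mathbb C^+$. It has no critical point in $E$, so the map is conformal. This proves the claim.

Consequently, for $b\ge0$ the weight $1/(x^2+bx+1)$ preserves free regularity if and only if $b\ge\sqrt3$. For $\sqrt3\le b<2$ this weight has non-real poles. So the admissible weights form a strictly larger class than those of Corollary 4.5.

(3) Let $\sigma=1$ and $f(x)=x^3+bx^2+x$ with $b\ge0$. Then $\tau(x)=3x^3+2bx^2+x$, and by (2) the function $\gamma$ is operator monotone if and only if $b\ge3/2$. In that case $x_0=-1/(2b+\sqrt{4b^2-9})>-1/b$. Hence on $E$ we have
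$$
3\operatorname{Im}f(x+iy)=\operatorname{Im}\tau(x+iy)+2y(bx+1)>0,
$$
and $\psi$ is operator monotone too. Therefore $X^3+bX^2+X$ is FID for every free regular $X$ if and only if $b\ge3/2$.
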